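# Undetectable Supermajorities and the Atoms of Ising Magnetization in Large Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A poll can fail to decide whether support for an issue exceeds a threshold, however large the sample. In an Ising model of a social network, this happens exactly when the threshold is an atom of the limiting law of the average sentiment. We characterize these atoms for all ferromagnetic networks, with no assumption on the graph or the temperature: each one comes from a split into two camps that are fully polarized against each other. On connected vertex-transitive graphs of sublinear degree, at most two thresholds can fail. On the same graphs, the error of majority detection is one explicit function of the susceptibility at all temperatures, including critical ones.

## I. Introduction

A pollster who must announce whether half, or two thirds, of a population supports a proposal expects more data to remove the doubt. When opinions are tied together by a social network, that expectation can be wrong. Whether it is wrong depends on both the network and the threshold.

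Tong and Negi [1], [2] studied this question with an Ising prior and noisy measurements. They showed that detection fails when the average sentiment stays close to the threshold with non-vanishing probability. In each of their examples this occurred at no more than two thresholds. Their calculations rely mainly on the free entropy, which is seldom known and gives no information inside a phase transition interval. For the Lattice graph they left the critical point untreated.

The limiting law of the average sentiment is known for special families, such as mean-field, locally tree-like and two-block graphs [3]–[6]. For general Ising models, Chang [7] proved a Littlewood–Offord bound of order $n^{-1/2}$ for unit windows, whereas detection involves windows of width $\sqrt n$. Galicza and Pete [8] showed that, on transitive graphs with diverging susceptibility, a sparse sample carries non-trivial information about the majority. Easo and Hutchcroft [9] proved that supercritical percolation has a unique giant cluster on transitive graphs of sublinear degree, and announced Ising analogues. Their method needs a margin above the critical point. Without that margin several giant clusters can coexist.

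This paper addresses three questions:

- On an arbitrary network, which thresholds defeat arbitrarily large polls?
- Is there a general reason why at most two thresholds fail in the known examples?
- When is the majority detectable on a network whose members all play the same role?

Theorem 1 answers the first question. A threshold fails if and only if two fixed camps can be polarized to their opposite extremes with non-vanishing probability, and the threshold equals the resulting average sentiment. Theorem 2 shows that symmetry rules out all but two such thresholds. Theorem 3 and Corollary 1 show that on these symmetric networks the majority is detectable exactly when the susceptibility diverges. In fact, the error formula found in [1] for Gaussian limits holds at every temperature.

The proofs rest on two estimates valid on every finite network. Lemma 2 shows that clusters of opposite sign cannot compete for the same members unless the total sentiment fluctuates. Lemma 3 shows that the total size of boundedly many giant clusters cannot have an atom below its maximum.

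Several ingredients come from earlier work. Exploration martingales and their relative entropy were used in [10], [11], and the covariance signs in Lemma 2 are a case of [12]. Conditioning on a random sample follows [13], and the two-replica clusters are those of [14]. The last step of Theorem 2 adapts the surface tension argument of [15].

Section II gives the model and the known results we use. Section III proves the theorems. Section IV treats examples, and Section V concludes.

## II. System Model

The members form a set $V$ of size $n$. Their sentiments $X\in\{-1,1\}^V$ have the prior

$$\mu(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+h\sum_i x_i\Big),\qquad J_{ij}\ge0 .$$

The couplings $J$ and the external influence $h$ may depend on $n$ in any way. A graph with connection strength $\beta=\beta_n$ has $J_{ij}=\beta$ on its edges and $0$ elsewhere. We call a sequence of networks *homogeneous* if it consists of connected vertex-transitive graphs of degree $d=o(n)$, with arbitrary $\beta_n\ge0$.

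For a vector $u$, write $\overline u=\frac1n\sum_iu_i$. Products and absolute values of vectors are taken coordinatewise. Let $M=n\overline X$, and let $\mathbb V$ denote variance. The *susceptibility* is $\chi_n=\mathbb E[M^2]/n$, always evaluated at $h=0$.

### A. Supermajority Sentiment Detection

Given $S\in[-1,1]$, the goal is to find $\operatorname{sign}(\overline X-S)$, with ties broken arbitrarily. The measurement $Y$ is the output of a binary symmetric channel with input $X$ and fixed cross-over probability $p\in(0,1/2)$. The detector of [1] is $\operatorname{sign}(\overline Y-(1-2p)S)$. By the Berry–Esseen theorem, applied given $X$, its error probability is

$$P_e^{(n)}(S)=\mathbb E\big[Q(D_p\sqrt n\,|\overline X-S|)\big]+O(n^{-1/2}),\qquad D_p=\frac{1-2p}{\sqrt{4p(1-p)}}. \tag{1}$$

Here $Q$ is the standard normal tail, and the error term is uniform in $S$ and in the network.

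A *poll* of size $k$ applies the same detector to $k$ members drawn uniformly with replacement and measured independently. Its error probability is $P_{e;k}^{(n)}(S)$.

Every sequence of networks has a subsequence along which $\overline X\xrightarrow{d}\xi$. We then write $b$ for the largest point in the support of $\xi$, and call $S$ *contested* if $\mathbb P(\xi=S)>0$.

### B. Known Properties of the Prior

We allow member-dependent fields, and write $\langle\cdot\rangle_a$ for expectation under the field vector $a$.

**FKG inequality** [16]. Under any fields, and with any sentiments fixed, increasing functions of $X$ are nonnegatively correlated.

**Griffiths inequalities** [16]. Under nonnegative fields, products of sentiments have nonnegative means and nonnegative covariances. Their means are therefore nondecreasing in the couplings and fields.

**GHS inequality** [17]. Under nonnegative fields, third cumulants of sentiments are nonpositive. Thus the covariance of two sentiments is nonincreasing in the fields, and $\psi(t)=\log\mathbb E e^{tM}$ has $\psi'''\le0$ for $t\ge0$. At $h=0$ this gives

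$$\mathbb Ee^{tM}\le e^{t^2n\chi_n/2},\qquad \mathbb EM^4\le3(\mathbb EM^2)^2. \tag{2}$$

**Lebowitz inequality** [18]. Let $h=0$. For a field vector $a$ with arbitrary signs, $\mathbb Ee^{a\cdot X}\le\mathbb Ee^{|a|\cdot X}$, $|\langle X_i\rangle_a|\le\langle X_i\rangle_{|a|}$, and

$$\langle X_iX_j\rangle_{|a|}-\langle X_iX_j\rangle_a\ge\big|\langle X_i\rangle_{|a|}\langle X_j\rangle_a-\langle X_i\rangle_a\langle X_j\rangle_{|a|}\big|. \tag{3}$$

**Random-cluster representation** [19]. Let $h=0$. Given $X$, open each edge $ij$ with $X_i=X_j$ independently with probability $1-e^{-2J_{ij}}$. Call the resulting configuration $\omega$ and its connected components *clusters*. Given $\omega$, the clusters carry independent uniform signs. The law of $\omega$ satisfies the FKG inequality and is stochastically increasing in $J$. Conditioning on the states of some edges gives the same model with the closed edges deleted and the open ones contracted.

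**Erdős's inequality** [20]. Consider a sum of positive numbers with independent uniform signs, of which $N\ge1$ exceed $r$. It lies in any given closed interval of length $2r$ with probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}\le\min(\frac12,N^{-1/2})$.

## III. Error Performance of Supermajority Sentiment Detection

### A. Arbitrary Networks

Suppose $\overline X\xrightarrow{d}\xi$ and fix $S$. Choose $\epsilon_n\to0$ slowly enough that the event $E_n=\{|\overline X-S|\le\epsilon_n\}$ has probability tending to $\mathbb P(\xi=S)$. For continuous $w$ vanishing at infinity, bounded convergence gives

$$\lim_{k\to\infty}\lim_{n\to\infty}\mathbb E\big[w(\sqrt k\,|\overline X-S|);E_n^c\big]=\lim_{k\to\infty}\mathbb E\big[w(\sqrt k\,|\xi-S|);\xi\ne S\big]=0. \tag{4}$$

We first record why atoms matter.

**Lemma 1.** *We have $\limsup_nP_e^{(n)}(S)\le\frac12\mathbb P(\xi=S)$. As $k\to\infty$, both $\limsup_nP^{(n)}_{e;k}(S)$ and $\liminf_nP^{(n)}_{e;k}(S)$ tend to $\frac12\mathbb P(\xi=S)$.*

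*Proof.* The first claim follows from (1). On $E_n$, the conditional error of the poll is $\frac12+O(k^{-1/2}+\sqrt k\epsilon_n)$ by Berry–Esseen. Off $E_n$, Hoeffding's inequality bounds it by $\exp(-k(1-2p)^2(\overline X-S)^2/2)$, and (4) applies. ∎

The external influence is easy to handle. If $nh$ has a finite limit, the limiting law is an exponential tilt of the limiting law at $h=0$ and has the same atoms. If $n|h|\to\infty$, GHS gives $\psi''(|h|)\le\psi'(|h|)/|h|$ for the zero-field function $\psi$. Hence $\mathbb V[\overline X]\le1/(n|h|)$, and $\xi$ is constant. **From now on $h=0$ unless stated otherwise.**

The next lemma concerns members who could be attached to either of two opposed groups.

**Lemma 2.** *Let $A_+,A_-\subset V$ be disjoint, and let $\mathcal A$ be the event that $X=\pm1$ on $A_\pm$. Let $C_\pm$ be the set of members connected to $A_\pm$ in $\omega$, and put $f_i^\pm=\mathbb P(i\in C_\pm\mid\mathcal A)$. Then*

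$$\sum_if_i^+f_i^-\le2\sqrt{\mathbb V[M\mid\mathcal A]\,\log\frac1{\mu(\mathcal A)}}.$$

*Proof.* We may assume both sets are nonempty. In this proof, $\mathbb P$ and $\mathbb E$ are conditioned on $\mathcal A$. Let $\mathbb P'$ be conditioned only on $X$ being constant on each of $A_+$ and $A_-$. Under $\mathbb P'$, the configuration $\omega$ is a random-cluster model with each of the two sets contracted to a point. Its law under $\mathbb P$ is that model conditioned on the two points being disconnected.

Explore $C_-$ as follows. Start with $\Lambda=A_-$. At each step, examine the first unexamined edge $e$ with exactly one endpoint in $\Lambda$. If $e$ is open, add its other endpoint to $\Lambda$. Stop when no such edge remains.

Fix a step and condition on the earlier steps. Let $\pi$ and $\pi'$ be the probabilities that $e$ is open under $\mathbb P$ and $\mathbb P'$. Put $v=\pi(1-\pi)$ and, with covariances under $\mathbb P$,

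$$\alpha_i^+=-\operatorname{Cov}(1_{i\in C_+},\omega_e),\qquad\alpha_i^-=\operatorname{Cov}(1_{i\in C_-},\omega_e).$$

Steps with $v=0$ are omitted from the sums below.

Both $\alpha_i^+$ and $\alpha_i^-$ are nonnegative. To see this, give each unexamined edge two independent coins. The first decides its state when both ends are $+1$, and the second when both are $-1$. By FKG, the sentiments, the first coins and the negatives of the second coins form a positively associated family. In this family $1_{i\in C_+}$ is increasing, while $1_{i\in C_-}$ and $\omega_e$ are decreasing.

Next, let $r$ be the probability that $e$ is open given also the set $C_+$. If $e$ touches $C_+$, then $r=0$. Otherwise, specifying $C_+$ affects $e$ only by closing all edges that leave $C_+$. That is a decreasing event, so FKG under $\mathbb P'$ gives $r\le\pi'$. Since $r$ has mean $\pi$,

$$\alpha_i^+=\mathbb E[1_{i\in C_+}(\pi-r)]\le\mathbb E[\pi'-r]=\pi'-\pi .$$

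Also $\alpha_i^+\le v$, as for the covariance of any indicator with $\omega_e$. Thus $\alpha_i^+\le c:=\min(v,\pi'-\pi)$ for every $i$.

The binary relative entropy satisfies

$$\operatorname{kl}(\pi\|\pi')=\int_\pi^{\pi'}\frac{y-\pi}{y(1-y)}\,dy\ge\frac{c^2}{4v},$$

because $y(1-y)\le2v$ on $[\pi,\pi+c]$. As $\mathbb P\le\mathbb P'/\mu(\mathcal A)$, the chain rule for relative entropy gives

$$\mathbb E\sum_{\rm steps}\frac{c^2}{v}\le4\log\frac1{\mu(\mathcal A)}. \tag{5}$$

At each step, the conditional mean of a variable $F$ changes by $(\omega_e-\pi)\operatorname{Cov}(F,\omega_e)/v$. We have $\mathbb E[M\mid\omega]=|C_+|-|C_-|$, so $-\operatorname{Cov}(M,\omega_e)\ge a:=\sum_i\alpha_i^-$. Orthogonality of martingale increments gives

$$\mathbb E\sum_{\rm steps}\frac{a^2}{v}\le\mathbb V[M\mid\mathcal A]. \tag{6}$$

Finally, $C_+$ and $C_-$ are disjoint, and $C_-$ is known when the exploration ends. Therefore

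$$\sum_if_i^+f_i^-=-\sum_i\operatorname{Cov}(1_{i\in C_+},1_{i\in C_-})=\mathbb E\sum_{\rm steps}\sum_i\frac{\alpha_i^+\alpha_i^-}{v}\le\mathbb E\sum_{\rm steps}\frac{ca}{v}.$$

Apply Cauchy–Schwarz with (5) and (6). ∎

The second estimate will exclude a weakly ordered state coexisting with a more strongly ordered one. Define

$$Z_\omega(t)=\mathbb E[e^{t\overline X}\mid\omega]=\prod_C\cosh(t|C|/n),$$

where the product runs over clusters.

**Lemma 3.** *For every $\delta\in(0,1)$ there is an integer $q$ such that the following holds for all networks, all real $\theta$ and all $t_0>0$. If the event*

$$\mathcal H=\{\delta\le Z_\omega(t)e^{-t\theta}\le2\ \text{ for all }0\le t\le2^qt_0\}$$

*has probability at least $\delta$, then $\mathbb Ee^{t_0\overline X}\le16e^{t_0\theta}$.*

*Proof.* Reveal the edges in a fixed order, generating a filtration $\mathcal F_l$. Put $F_l(t)=\mathbb E[e^{t(\overline X-\theta)}\mid\mathcal F_l]$. For $t\ge0$,

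$$F_{l+1}(t)\ge\tfrac12F_l(t),\qquad F_l(t)^2\le F_l(2t),\qquad F_l(3t/2)\le\Big(\frac{F_l(t)}{F_l(t/2)}\Big)^3. \tag{7}$$

For the first inequality, delete the next edge $ij$ from the conditioned network. The ratio of the two possible values of $F_{l+1}(t)$ is $(1+\langle X_iX_j\rangle_{t/n})/(1+\langle X_iX_j\rangle_0)$, computed in that network. By Griffiths it lies in $[\frac12,2]$, and $F_l(t)$ is an average of the two values. The second inequality is Jensen's. The third says that the third difference of $\log F_l$ at $0,t/2,t,3t/2$ is nonpositive, which is GHS for the conditioned network.

Suppose $F_0(t_0)>16$. Let $t_j=2^jt_0$, and let $T_j$ be the first $l$ with $F_l(t_j)\le16$, or $\infty$ if there is none. By (7), $1\le T_0\le T_1\le\cdots$, and whenever the relevant time is finite,

$$F_{T_j}(t_j)\ge8,\qquad F_{T_{j+1}}(t_j)\le4 .$$

Let $G_j$ be the event that $T_j<\infty$ and $\mathbb P(\mathcal H\mid\mathcal F_l)\ge\delta/2$ for all $l\le T_j$. On $\mathcal H$ we have $T_q<\infty$. The probability that $\mathcal H$ occurs after its conditional probability has fallen below $\delta/2$ is at most $\delta/2$. Hence $\mathbb P(G_q)\ge\delta/2$.

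On $G_j$ we have $F_{T_j}(t_j/2)\ge\delta^2/2$, so (7) gives $F_{T_j}(3t_j/2)\le R:=(32/\delta^2)^3$. Split the expectation defining $F_{T_j}(t_j)$ according to whether $T_{j+1}$ is finite. Optional stopping on one part and Hölder's inequality on the other give

$$8\le4+R^{2/3}\,\mathbb P(T_{j+1}=\infty\mid\mathcal F_{T_j})^{1/3}\quad\text{on }G_j .$$

Thus $\mathbb P(G_{j+1})\le(1-64/R^2)\,\mathbb P(G_j)$. This is a contradiction once $(1-64/R^2)^q<\delta/2$. ∎

To apply Lemma 2, we condition on a *sample* $\Pi$: a list of $k$ independent uniform members together with their true sentiments. Let $\mathcal A_\Pi$ be the set of configurations consistent with $\Pi$. Write $\mu_\Pi=\mu(\cdot\mid\mathcal A_\Pi)$, with mean $\mathbb E_\Pi$ and variance $\mathbb V_\Pi$. Call $\Pi$ *$\eta$-good* if

$$\mu(\mathcal A_\Pi)\ge4^{-k},\qquad\mu_\Pi(E_n^c)\le\eta,\qquad k\,\mathbb V_\Pi[\overline X]\le\eta .$$

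We measure distances between configurations in the seminorm $\|u\|=(\mathbb E[(\overline{uX})^2])^{1/2}$, where $X\sim\mu$.

**Lemma 4.** *Fix $\eta>0$.*

*(a) $\lim_{k\to\infty}\limsup_n\mathbb P(E_n,\ \Pi\text{ is not }\eta\text{-good})=0$.*

*(b) For large $n$, every $\eta$-good sample has a set $B_\Pi\subset\mathcal A_\Pi\cap E_n$ of diameter at most $2\epsilon_n^{1/4}$ with $\mu_\Pi(B_\Pi)\ge1-6\eta$.*

*Proof.* (a) The first condition fails with probability at most $2^{-k}$. Fix $A>0$, and let $G$ be the event that the sample average is within $A/\sqrt k$ of $S$. Chebyshev's inequality gives $\mathbb P(E_n\setminus G)\le(1+k\epsilon_n^2)/A^2$.

Put $z=\sqrt k|\overline X-S|$ and $\Psi=(1+z^2)1_{E_n^c}$. By Hoeffding's inequality,

$$\mathbb E[1_G\,\mathbb E_\Pi\Psi]\le\mathbb E\big[(1+z^2)e^{-(z-A)_+^2/2};E_n^c\big],$$

which vanishes in the double limit (4). For large $n$, the last two conditions hold whenever $\mathbb E_\Pi\Psi\le\eta/2$. Use Markov's inequality and let $A\to\infty$.

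(b) Draw $X,X'$ independently from $\mu_\Pi$. Given $X+X'$, the restriction of $X$ to $\{i:X_i\ne X_i'\}$ is a zero-field Ising model with couplings $2J$. Its cluster representation writes $X-X'=2\sum_C\pm1_C$, with independent uniform signs.

We have $|\overline X-\overline{X'}|\le2\epsilon_n$ with probability at least $1-2\eta$. By Erdős's inequality, one of these clusters exceeds $\epsilon_nn$ with probability at most $4\eta$. When none does, averaging over the signs bounds the mean of $\|X-X'\|^2$ by $4\sum_C|C|^2/n^2\le4\epsilon_n$. Hence

$$\mathbb P(\|X-X'\|>\epsilon_n^{1/4})\le4\eta+4\sqrt{\epsilon_n}.$$

Fix a value of $X'$ for which the same bound holds. Intersect the ball of radius $\epsilon_n^{1/4}$ around it with $\mathcal A_\Pi\cap E_n$. ∎

We can now characterize the contested thresholds of every network.

**Theorem 1.** *Let $\overline X\xrightarrow{d}\xi$. A threshold $S$ is contested if and only if, along a subsequence, there are deterministic partitions $V=V_+\cup V_-$ with*

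$$\Big(\frac1n\sum_{i\in V_+}X_i,\ \frac1n\sum_{i\in V_-}X_i\Big)\xrightarrow{d}(\xi_+,\xi_-),$$

$$\mathbb P(\xi_+=b_+,\ \xi_-=-b_-)>0,\qquad S=b_+-b_- .$$

*Here $b_\pm$ is the largest point in the support of $\xi_\pm$, and $b_++b_-=b$.*

*Proof.* The condition is clearly sufficient. For any partition with a joint limit, $b\le b_++b_-$. By FKG, $\xi_+$ and $\xi_-$ are simultaneously near their maxima with positive probability, so equality holds. Now suppose $S$ is contested.

*Step 1: choosing the camps.* For a set $B$ of configurations, let $g_B=\mathbb E[X\mid B]$. If $\mu(B)\ge c$, then $|\overline{ug_B}|\le c^{-1/2}\|u\|$ for all $u$. Taking $u=g_B-g_{B'}$ gives

$$\overline{(g_B-g_{B'})^2}\le2c^{-1/2}\operatorname{diam}(B\cup B')\quad\text{if }\mu(B),\mu(B')\ge c. \tag{8}$$

Apply Lemma 4 with $\eta=1/20$ and a large fixed $k$. Since $\mathbb P(E_n)$ is bounded below, a good sample exists for all large $n$. We obtain sets $B\subset E_n$ whose diameters tend to $0$ and whose probabilities are at least a constant $c>0$.

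Let $g=g_B$ and $s=\operatorname{sign}(g)$, with $\operatorname{sign}(0)=1$. Pass to a subsequence on which $\overline{|g|}\to\theta$. By (8), every subset of $B$ of non-vanishing probability gives $\overline{sX}$ conditional mean $\theta+o(1)$. Therefore

$$\overline{sX}\to\theta\quad\text{in probability, conditionally on }B. \tag{9}$$

*Step 2: there are few giants.* Call a cluster *giant* if it has more than $\epsilon_nn$ members, and let $N$ be the number of giants. Erdős's inequality gives $\mathbb P(E_n,N>K)\le K^{-1/2}$. Fix $K$ so that $B^*=B\cap\{N\le K\}$ has probability at least $c/2$.

Let $\Theta$ be the fraction of members lying in giants. Let $\Theta'$ be the fraction of members lying in giants and having $X_i\ne s_i$.

*Step 3: the giants follow $s$.* We claim that $\mathbb E[\Theta';B^*]\to0$. Take a fresh sample $\Pi$, with new parameters $k$ and $\eta\le1/20$. Call it *useful* if it is $\eta$-good and $\mu_\Pi(B)>6\eta$. The probability that $X\in B$ while $\mu_\Pi(B)\le6\eta$ is at most $6\eta$.

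For a useful sample, $B_\Pi$ meets $B$ and has $\mu(B_\Pi)\ge4^{-k}/2$. By (8), $\overline{|g_{B_\Pi}-g|}\to0$ uniformly over useful samples. Thus $f=\mathbb E_\Pi X$ satisfies

$$\overline{|f-g|}\le12\eta+o(1).$$

Apply Lemma 2 with $A_\pm$ the sampled members of each sign. Then $f=f^+-f^-$ and

$$\overline{f^+f^-}\le2\sqrt{(\eta/k)\,k\log4}\le3\sqrt\eta .$$

Given $\Pi$, member $i$ is connected to the sample and disagrees with $s_i$ with probability

$$f_i^{-s_i}\le\min(f_i^+,f_i^-)+|f_i-g_i|\le\sqrt{f_i^+f_i^-}+|f_i-g_i| .$$

The average of this over $i$ is at most $2\eta^{1/4}+12\eta+o(1)$.

A giant containing a fraction $y$ of the members is missed by the sample with probability $(1-y)^k$, and $y(1-y)^k\le1/k$. Combining these estimates,

$$\mathbb E[\Theta';B^*]\le\frac Kk+\mathbb P(E_n,\ \Pi\text{ is not }\eta\text{-good})+18\eta+2\eta^{1/4}+o(1).$$

Let $n\to\infty$, then $k\to\infty$, then $\eta\to0$. This proves the claim.

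*Step 4: the polarization is full.* The clusters that are not giant contribute to $\overline{sX}$ a term with second moment at most $\epsilon_n$. The giants contribute $\Theta-2\Theta'$. By (9) and Step 3, there is $\epsilon_n'\to0$ such that, for large $n$,

$$\mathbb P(N\le K,\ |\Theta-\theta|\le\epsilon_n')\ge c/3 .$$

On this event, use $e^y/2\le\cosh y\le e^y$ for the giants and $1\le\cosh y\le e^{y^2/2}$ for the other clusters. On any fixed interval $0\le t\le T$, for large $n$,

$$2^{-K-1}\le Z_\omega(t)e^{-t\theta}\le2 .$$

Lemma 3 now gives $\mathbb Ee^{t\xi}\le16e^{t\theta}$ for every $t>0$. Hence $b\le\theta$.

Set $V_\pm=\{i:s_i=\pm1\}$ and pass to a subsequence with a joint limit $(\xi_+,\xi_-)$. By (9) and $B\subset E_n$, this limit has an atom at which

$$\xi_++\xi_-=S,\qquad\xi_+-\xi_-=\theta\ge b_++b_- .$$

Since $|\xi_\pm|\le b_\pm$ by sign symmetry, the atom is $(b_+,-b_-)$. ∎

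### B. Homogeneous Networks

The thresholds $\pm b$ correspond to $b_-=0$ or $b_+=0$. We next show that a homogeneous network admits no other split.

**Theorem 2.** *On a homogeneous sequence with $\overline X\xrightarrow{d}\xi$, no threshold other than $\pm b$ is contested. Consequently, on any homogeneous sequence, with arbitrary $\beta_n$ and $h_n$, at most two thresholds satisfy $\liminf_nP_e^{(n)}(S)>0$.*

*Proof.* The second statement follows from the first, Lemma 1 and the discussion after it, on passing to a subsequence.

Suppose $|S|<b$ is contested. In Theorem 1 we then have $b_\pm>0$, so both camps have size of order $n$. Along a subsequence, their sign pattern $s$ satisfies

$$\mathbb P(\overline{sX}\ge b-o(1))\ge c \tag{10}$$

for a constant $c>0$.

*Step 1: $s$ is almost symmetric.* Fix $t>0$. By transitivity, every member has mean $\mathbb E[\overline Xe^{t\overline X}]/\mathbb Ee^{t\overline X}\le b+o(1)$ in the uniform field $t/n$. By Griffiths, the same bound holds under smaller nonnegative fields and smaller couplings. Integrating it gives, uniformly over $u\in[-1,1]^V$,

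$$\log\mathbb Ee^{t\overline{uX}}\le\log\mathbb Ee^{t\overline{|u|X}}\le t\,\overline{|u|}\,(b+o(1)). \tag{11}$$

Every image of $s$ under the automorphism group $\Gamma$ satisfies (10). Measure the distance between two images by the fraction of coordinates where they differ. If $s',s''$ are at distance more than $\rho>0$, apply (11) to $u=(s'+s'')/2$. Their events in (10) then intersect with probability at most $e^{-t\rho b+o(1)}$. Since $t$ is arbitrary, this probability tends to $0$. So for fixed $\rho$ and large $n$, at most $K=\lceil1/c\rceil$ images can have all mutual distances above $\rho$.

Consider the largest size of such a family at the scales $\rho,\rho/10,\dots,\rho/10^K$. Two consecutive scales, say $10r$ and $r$, give the same size. A largest family at scale $10r$ therefore has a member within $r$ of every image. It follows that any two images are at distance at most $2r$ or more than $8r$.

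Being within $2r$ is thus a $\Gamma$-invariant equivalence relation with at most $K$ classes. The stabilizer $H$ of the class of $s$ has index at most $K$.

Replace $s$ by its majority value on each $H$-orbit in $V$. On an orbit with minority fraction $y\le1/2$, a uniform element of $H$ changes on average a fraction $2y(1-y)\ge y$ of the signs. So the replacement alters at most $2rn\le\rho n$ coordinates. Letting $\rho\to0$ slowly, we may assume that $s$ is $H$-invariant, satisfies (10), and takes both signs. Every $H$-orbit has at least $n/K$ members.

*Step 2: the camps are strongly coupled.* Fixing $X_i=1$ and using GHS and Griffiths gives $\mathbb E[X_iX_j]\le\sum_lJ_{il}\mathbb E[X_lX_j]$ for $j\ne i$. Hence $\chi_n\le2$ whenever $\beta d\le1/2$. As $b>0$, we have $\beta>1/(2d)$ for large $n$.

By connectivity some edge joins the camps, and by $H$-invariance at least $n/K$ edges do. Their total coupling $\kappa$ is at least $n/(2Kd)$, which tends to infinity.

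*Step 3: strong coupling contradicts (10).* Fix $L>0$. For $\ell\in[0,L]$, multiply the couplings between the camps by $1-\ell/\kappa$, and write $\mathbb E_\ell$ for the resulting expectation. This changes probabilities by a factor of at most $e^{2L}$. Define

$$\Delta(\ell)=\log\mathbb E_\ell e^{t\overline X}-\log\mathbb E_\ell e^{t\overline{sX}}\ge0 .$$

By (10), $\Delta(0)\le\log(1/c)+o(1)$.

Let $m^+$ and $m^s$ be the mean vectors at parameter $\ell$ in the fields $t/n$ and $ts/n$. Then $|m_i^s|\le m_i^+\le b+o(1)$. Convexity in $t$ and (10) give

$$\overline{sm^s}\ge\frac1t\log\mathbb E_\ell e^{t\overline{sX}}\ge b-\frac{2L+\log(1/c)}t-o(1). \tag{12}$$

The vector $sm^s$ is constant on $H$-orbits, each of size at least $n/K$. Taking $t=3K(2L+\log(1/c))/b$ therefore gives $s_im_i^s\ge b/2$ for all $i$ and all $\ell$, once $n$ is large.

Now $-\Delta'(\ell)$ is the average, over edges $ij$ between the camps, of the left side of (3) with $a=ts/n$. On these edges $m_i^s$ and $m_j^s$ have opposite signs, so $-\Delta'(\ell)\ge b^2/2$. Integrating gives $Lb^2/2\le\log(1/c)$, which is false for large $L$. ∎

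When $b=0$, the threshold $0$ is contested and we must look at the finer scale in (1). We use the following analogue of the tree-graph bound of [21]. Let $\Sigma=\sum_C|C|^2$, so that $\mathbb E\Sigma=n\chi_n$.

**Lemma 5.** *On a vertex-transitive graph, $\mathbb E\sum_C|C|^3\le n\chi_n^3$ and $\mathbb V[\Sigma]=O(n^{5/3}\chi_n^3)$, with an absolute constant.*

*Proof.* Let $C_o$ be the cluster of a member $o$, so $\mathbb E|C_o|=\chi_n$. Condition on $X_o=1$, which does not change the law of $\omega$. Explore $C_o$ as in Lemma 2, starting from $\Lambda=\{o\}$. At every step, $|C_o|$ and $M$ have the same conditional mean.

Suppose the next edge leads to $j\notin\Lambda$. Let $\nu$ be the conditional law of $X$ if it is closed. If it is open, the law is $\nu(\cdot\mid X_j=1)$. The two conditional means of $M$ differ by

$$\frac{\operatorname{Cov}_\nu(M,X_j)}{1+\mathbb E_\nu X_j}\in[0,\chi_n].$$

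The upper bound follows from GHS and Griffiths, because $\nu$ is an Ising model on $V\setminus\Lambda$ with nonnegative fields. Exactly $|C_o|-1$ examined edges are open. Writing $\pi$ for the conditional probability that the next edge is open,

$$\mathbb V[|C_o|]\le\chi_n^2\,\mathbb E\sum_{\rm steps}\pi=\chi_n^2(\chi_n-1).$$

Thus $\mathbb E|C_o|^2\le\chi_n^3$, which is the first claim.

Next, $\mathbb EM^4=3\mathbb E\Sigma^2-2\mathbb E\sum_C|C|^4$. By (2) and Hölder's inequality,

$$\mathbb V[\Sigma]\le\mathbb E\sum_C|C|^4\le\Big(\mathbb E\sum_C|C|^3\Big)^{2/3}\big(\mathbb EM^6\big)^{1/3}.$$

Finally, (2) gives $\mathbb EM^6=O((n\chi_n)^3)$. ∎

The susceptibility now separates three regimes, in which one, zero, and at most two thresholds fail.

**Theorem 3.** *Consider a homogeneous sequence.*

*(a) If $\chi_n\to\chi<\infty$, then $\sqrt n\,\overline X\xrightarrow{d}N(0,\chi)$. Thus $P_e^{(n)}(S)\to0$ for $S\ne0$, while $P_e^{(n)}(0)\to\frac1\pi\operatorname{arccot}(D_p\sqrt\chi)$. No detector has vanishing error at $S=0$.*

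*(b) If $\chi_n\to\infty$ and $\chi_n=o(n)$, then $\sup_SP_e^{(n)}(S)\to0$.*

*(c) If $\liminf\chi_n/n>0$ and $\overline X\xrightarrow{d}\xi$, then $b>0$ and $P_e^{(n)}(S)\to0$ for every $S\ne\pm b$.*

*Proof.* (a) By Lemma 5, $\Sigma/n\to\chi$ and $n^{-3/2}\sum_C|C|^3\to0$ in probability. Berry–Esseen, applied given $\omega$, yields the normal limit, and (1) yields the error probabilities.

For the last claim, give the detector $\omega$ as well as $Y$. The cluster signs remain conditionally independent. A cluster of size at most $4\chi$ takes each sign with probability bounded below in terms of $p$ and $\chi$. When $\Sigma\le2n\chi$, such clusters cover at least half the members, so the conditional variance of $M$ is at least a constant times $n$. The conditional mean of $M$ has second moment at most $n\chi_n$. By Berry–Esseen, with probability at least $1/2$, both signs of $M$ have conditional probability bounded below.

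(b) By (1), it suffices to show that $\sup_a\mathbb P(|M-a|\le\sqrt n)\to0$. Fix $L>1$. By continuity, for large $n$ there is a smaller connection strength at which the susceptibility equals $L$. Couple its configuration $\omega'$ so that $\omega'\subset\omega$. Let $C_i'$ and $C_i$ be the two clusters containing $i$.

Call a cluster of $\omega$ large if its size exceeds $\sqrt n$. If there are at least $L$ large clusters, Erdős's inequality bounds the conditional probability by $L^{-1/2}$.

Otherwise their union $U$ has size at most $\sqrt{L\Sigma}$, which is $o(n)$ in probability. Lemma 5 for $\omega'$ then gives, in probability,

$$\sum_{C\text{ not large}}|C|^2=\sum_{i\notin U}|C_i|\ge\sum_i|C_i'|-\Big(|U|\sum_i|C_i'|^2\Big)^{1/2}=Ln-o(n).$$

The clusters in this sum have size at most $\sqrt n$. Berry–Esseen for their signs bounds the conditional probability by $O(L^{-1/2})$, uniformly in $a$. Let $L\to\infty$.

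(c) We have $b^2\ge\mathbb E\xi^2=\lim\chi_n/n>0$. Apply Theorem 2 and Lemma 1. ∎

For majority detection, the three regimes combine into one formula, which also allows external influence.

**Corollary 1.** *On every homogeneous sequence, with arbitrary $\beta_n$ and $h_n$,*

$$P_e^{(n)}(0)=\mathbb E\,Q\big(D_p\,\big|\sqrt{\chi_n}\,Z+h_n\chi_n\sqrt n\big|\big)+o(1),\qquad Z\sim N(0,1).$$

*In particular, at $h_n=0$,*

$$P_e^{(n)}(0)=\frac1\pi\operatorname{arccot}\big(D_p\sqrt{\chi_n}\big)+o(1),$$

*and an asymptotically accurate majority detector exists if and only if $\chi_n\to\infty$.*

*Proof.* We may pass to subsequences, so the case $h_n=0$ follows from Theorem 3. Increasing $|h|$ reweights the law of $|M|$ by an increasing function, and so decreases the main term of (1). Hence both sides tend to $0$ when $\chi_n\to\infty$.

If $\chi_n\to\chi<\infty$ and $h_n\sqrt n\to\lambda\in\mathbb R$, the limit in Theorem 3(a) is tilted to $N(\lambda\chi,\chi)$. Here (2) supplies uniform integrability. The case $|h_n|\sqrt n\to\infty$ follows by monotonicity in $|h|$. ∎

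By Griffiths, $\chi_n\ge1$ and $\chi_n$ increases with $\beta$. Thus, at $h=0$, stronger connections never increase the asymptotic majority error on a homogeneous network, and independent members are the worst case.

When $\chi_n\to\infty$, we have also shown that $\sqrt n|\overline X|\to\infty$ in probability. A poll of some size $k_n=o(n)$ then finds the majority with vanishing error. On homogeneous networks, this strengthens the non-trivial reconstruction of [8] to full reconstruction.

## IV. Network Examples

We apply the results to networks whose partition functions are unknown, and then test the limits of Theorem 2.

### A. Lattice Graphs and Other Graphs with a Local Limit

Suppose connected vertex-transitive graphs converge locally to an infinite, locally finite graph $G$. This means that balls of each fixed radius eventually agree with those of $G$. Let $\beta_c$ be the critical connection strength of $G$.

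**Proposition 1.** *For fixed $\beta$, majority detection is asymptotically accurate if and only if $\beta\ge\beta_c$. On periodic Lattice graphs converging to $\mathbb Z^D$ with $D\ge2$, $\sup_SP_e^{(n)}(S)\to0$ at $\beta=\beta_c$.*

*Proof.* The free-boundary susceptibility of $G$ is finite exactly when $\beta<\beta_c$ [22], [23]. If it is infinite, Griffiths gives $\chi_n\to\infty$.

If it is finite, a large ball $\Lambda$ around $o$ satisfies

$$\varphi:=\beta\sum_{i\in\Lambda,\ j\notin\Lambda,\ i\sim j}\langle X_oX_i\rangle_\Lambda<1,$$

where $\langle\cdot\rangle_\Lambda$ is the model on $\Lambda$ alone. The Simon–Lieb inequality [23] states that $\mathbb E[X_oX_l]\le\beta\sum\langle X_oX_i\rangle_\Lambda\mathbb E[X_jX_l]$ for $l\notin\Lambda$, with the same range of summation. Summing over $l$ gives $\chi_n\le|\Lambda|/(1-\varphi)$. Corollary 1 proves the first claim.

For $l\notin\Lambda$, $\mathbb E[X_oX_l]$ is at most the mean of $X_o$ with all members outside $\Lambda$ fixed to $+1$. On $\mathbb Z^D$ at $\beta_c$, that mean tends to $0$ as $\Lambda$ grows [24], [25]. So $\chi_n=o(n)$, and Theorem 3(b) applies. ∎

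### B. Expander Graphs

Good connectivity can replace symmetry.

**Proposition 2.** *Fix $d$ and $\gamma>0$. Suppose all degrees are at most $d$, and at least $\gamma|U|$ edges leave every set $U$ with $|U|\le n/2$. For arbitrary $\beta_n$, no threshold other than $\pm b$ is contested.*

*Proof.* Otherwise (10) holds. The number of edges between the camps is of order $n$, and $\beta>1/(2d)$, so $\kappa\to\infty$. Repeat Step 3 of Theorem 2.

We still have (12), $|m^s|\le m^+$ and $\overline{m^+}\le b+o(1)$. So for large $t$, the nonnegative vector $m^+-sm^s$ has arbitrarily small average, and $m_i^+\ge b/2$ for at least $bn/4$ members.

By expansion, for any $\alpha>0$, all but $\alpha n$ members lie within a bounded distance of these. Griffiths gives $m_i^+\ge\tanh(\beta/2)\,m_j^+$ for neighbors. Hence $m_i^+\ge r$ for all but $\alpha n$ members, where $r>0$ does not depend on $L$ or $t$.

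Choose $\alpha$ small and then $t$ large. At least half the edges between the camps have $s_im_i^s\ge r/2$ at both ends. By (3), $-\Delta'\ge r^2/4$, which gives the same contradiction for large $L$. ∎

### C. One and Two Complete Graphs

The degree assumption was used only to obtain $\kappa\to\infty$. On the Complete graph, the number of edges between the camps is of order $n^2$. So Theorems 2 and 3 and Corollary 1 hold there too.

The assumption cannot be dropped in general. As in the percolation example of [9], join two Complete graphs of size $n/2$ by a perfect matching, and let $\beta=2\beta_0/n$ with $\beta_0>1$. This graph is connected and vertex-transitive.

The matching has total coupling $\beta_0$, so the prior is within a factor $e^{2\beta_0}$ of two independent Curie–Weiss models. Each has average sentiment within $O(n^{-1/2})$ of $\pm b$ in probability, where $b=\tanh(\beta_0b)>0$ [3]. By (1), detection fails at the three thresholds $-b$, $0$ and $b$, although $\chi_n$ is of order $n$. The two halves are the camps of Theorem 1.

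### D. Ring Graph

Theorem 2 cannot be strengthened to concentration on two values. On the Ring, let $e^{-2\beta_n}=\lambda/n$ with $\lambda>0$ fixed. The disagreeing edges converge to a Poisson process of rate $\lambda$ on a circle of length $1$, conditioned to have an even number of points. Thus $\xi$ has atoms of mass $1/(2\cosh\lambda)$ at $\pm1$, and its remaining mass has a density on $(-1,1)$. Opposed camps do form, but their boundaries are not fixed, so no interior threshold is contested.

## V. Conclusion

On every ferromagnetic network, the thresholds that defeat large polls are exactly those produced by two fixed, fully polarized camps. Homogeneous networks have at most two such thresholds at any temperature. Without external influence, their majority detection error depends asymptotically only on the susceptibility and the noise.

Two finer questions remain open. When all $n$ members are measured, being contested is necessary for failure but not sufficient, and we have not determined the error at $\pm b$ when $b>0$. Our arguments also give no explicit rate of convergence.
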